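# The Price of Order in Sequential Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the cost of learning the optimal feedback-adaptive policy of a sequential multi-armed bandit (S-MAB) depends on the extent to which the order of actions matters. A round consists of $w$ known phases of $b$ slots. Order may matter across phases, but not within a phase. The environment has rank at most a known $d$, which holds whenever it has $d$ hidden states. We assume no observability, separation, submodularity or reward gap. With $A$ actions, we prove that the exponent of $A$ in the minimax sample complexity is
$$w\cdot\min\{b,\ \log_2 d+O(\log\log d)\}.$$
In particular, when order is irrelevant, quasi-polynomially many rounds suffice and are necessary in the worst case. The main tool is an inequality showing that fixed sequences with about $\log_2 d$ distinct actions per phase stably determine the outcome distribution of every adaptive policy. Our algorithm has regret of order $n^{2/3}$ in $n$ rounds, and this order is necessary over an explicit range of $n$ when $b$ and $d$ are large enough. We also obtain quasi-polynomial bounds when order acts only through an observed state with polylogarithmically many values. The guarantees concern the number of rounds, and not computation.

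## 1 Introduction

A tutor presents several materials before an exam, and a physician gives several treatments before an outcome is known. Both receive feedback along the way and must decide when to stop. Tekin and van der Schaar [16] formalized such tasks as S-MAB problems. The central difficulty is that $A$ actions and $l$ slots yield $A^l$ sequences, and many more adaptive policies. They addressed it by competing with a myopic *best first* (BF) benchmark. That benchmark can be far from optimal, for example when several materials are useful only in combination.

Competing with the optimal policy requires some structure, and a small hidden state space is not enough. A single hidden bit, with time-dependent dynamics, can record whether the learner has followed a secret sequence. Finding that sequence takes of order $A^l$ rounds [10].

This obstruction uses the feature that motivated S-MABs: the order of the actions matters. In applications, however, order often matters only coarsely. It may be important in which unit of a course an exercise is assigned, but not where it appears within the unit. We therefore ask how much of the exponential cost is due to order.

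We answer this question for rounds made of $w$ phases of $b$ slots, with order irrelevant within a phase and rank at most $d$.

- An $\epsilon$-optimal adaptive policy can be learned with constant probability from
$$A^{w\min\{b,s\}}\cdot F\ln(2AF)\,(db)^{O(w\log d)}/\epsilon^2$$
rounds, where $F$ is the number of feedback values and $s=\log_2d+O(\log\log d)$ (Theorem 2).
- For $d\ge16$, the exponent of $A$ is at least $w\min\{b,\lfloor\log_2d\rfloor-1\}$ for every learner (Theorem 3 and Corollary 1).

Thus a phase, however long, contributes only about $\log_2 d$ to the exponent. The case $b=1$ contains every partially observable Markov decision process (POMDP) with $d$ states and a terminal reward, and gives the familiar exponent $l$. The case $w=1$ is a class of partially observable problems that can be learned from quasi-polynomially many rounds even if the hidden state cannot be identified.

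Section 2 reviews earlier work, and Section 3 defines the model. Section 4 presents the algorithm and the upper and lower bounds. Section 5 applies the method to actions whose effect depends on an observed state, such as the last feedback. Section 6 concludes.

## 2 Related Work

The S-MAB model [16], its episodic version [17] and adaptive submodular bandits [9] admit logarithmic, gap-dependent regret against a greedy benchmark. Our benchmark is the optimal policy, and our bounds involve no gap.

General results for POMDPs and low-rank processes assume that observations reveal the hidden state, or impose a related stability condition [3, 13]. Their bounds depend on the corresponding condition number. We use symmetry instead, and no condition number appears.

The closest results without such conditions concern a hidden type that stays fixed during the round. For latent bandits with $d$ types, Kwon et al. [11] use $\mathrm{poly}(A)+\mathrm{poly}(d,l)^{\min\{d,l\}}$ rounds. For latent MDPs with $S$ states, the bound of [12] scales as $\mathrm{poly}(S,A)^d$. Our models also let actions change the hidden state. Specialized to latent bandits, or to latent MDPs with polylogarithmically many states, our bounds are quasi-polynomial in $d$. Their dependence on $A$ is worse than that of [11], as it must be for our larger class.

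The idea that low rank forces a witness of logarithmic support comes from *rank concentration* in polynomial identity testing [1, 7, 8]. A related exchange argument sparsifies integer programs [6]. Those results are exact: they detect whether a function is zero. Learning requires a bound on the amplification of errors, in total variation, for adaptive policies, using experiments that respect the length limit. Theorem 1 provides this bound.

We also use barycentric spanners [2] and minimum distance estimation [19]. As in the $n^{2/3}$ lower bounds of [4, 15], our regret lower bound forces a choice between costly informative actions and an exhaustive search.

## 3 Problem Formulation

Let $\mathcal A$ and $\mathcal F$ be the sets of actions and feedbacks, of sizes $A$ and $F$. In each round the learner takes at most $l$ actions and observes a feedback after each. It then takes the *stop* action and receives a reward in $[0,1]$. The environment restarts independently in every round. Action $a$ has a known cost $c_a\in[0,1/l]$. We take the reward $y$ to be binary, since the learner can replace it by a coin flip with the same mean.

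A history of length $t$ is an element of $\mathcal H_t=(\mathcal A\times\mathcal F)^t$. Let $Q(h,y)$ be the probability of observing the feedbacks of $h$ and the reward $y$ when the actions of $h$ are taken and followed by *stop*. The function $Q$ specifies the S-MAB. We also write $Q(\boldsymbol a,\boldsymbol f,y)$, separating the actions from the feedbacks.

Let $l=wb$ and $[t]=\{1,\dots,t\}$. *Phase* $j$ consists of slots $(j-1)b+1,\dots,jb$.

**Definition 1.** *A real function $Q(h,y)$ is* phase symmetric *if it is unchanged when the action-feedback pairs of $h$ are permuted within phases. It has* rank at most $d$ *if, whenever $t+t'\le l$, the matrix*
$$\big(Q(hh',y)\big)_{h\in\mathcal H_t,\ (h',y)\in\mathcal H_{t'}\times\{0,1\}}$$
*has rank at most $d$. The class of S-MABs with both properties is denoted by $\mathcal Q(w,b,d)$.*

Throughout, $d\ge2$, and the learner knows $w$, $b$ and $d$.

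Suppose that the environment has $d$ hidden states and that the mean reward depends on the final state and the length of the round. Then the matrix above factors through the state after slot $t$, so the rank is at most $d$. Let $M^j_{a,f}(z,z')$ be the probability that, in phase $j$, action $a$ in state $z$ produces feedback $f$ and state $z'$. If the matrices of each phase commute, then $Q$ is phase symmetric. An arbitrary transition may occur between phases.

Phase symmetry restricts the feedback as well as the reward. Feedbacks in a phase may be correlated, and an action may affect the reward and all later phases. However, averaged over its own feedback, an action does not alter the feedback distribution of other actions in its phase. Section 5 relaxes this restriction.

### 3.1 The Optimal Benchmark

A policy $\pi$ maps each history to a distribution over $\mathcal A\cup\{stop\}$. Let $\pi(h)$ be the product of the probabilities of its choices along $h$, including the final *stop*. The outcome $(h,y)$ has probability $\pi(h)Q(h,y)$.

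Let $V_Q(\pi)$ be the expected reward minus costs, and let $V_Q^*=\max_\pi V_Q(\pi)$. Net rewards lie in $[-1,1]$, so
$$|V_Q(\pi)-V_{Q'}(\pi)|\le\sum_{h,y}\pi(h)\,|Q(h,y)-Q'(h,y)|.\tag{1}$$

**Example 1.** A student has one of $m$ hidden types and has mastered a hidden subset of $k$ skills. The feedback to a material depends on the type. The material teaches a random set of skills, whose distribution depends on the type and the feedback. The mean exam score is an arbitrary function of the type and the mastered skills. Since unions commute, this S-MAB belongs to $\mathcal Q(1,l,m2^k)$.

Suppose that three materials of cost $c>0$ each teach one skill, and that the exam requires all three. The BF benchmark stops after one action with no reward. Teaching all three skills earns $1-3c$.

### 3.2 Definition of the Regret

A learner that uses policy $\pi_\rho$ in round $\rho$ has regret
$$R(n)=\sum_{\rho=1}^n\big(V_Q^*-V_Q(\pi_\rho)\big).$$
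An upper bound on $\mathrm E[R(n)]$ also bounds the regret against the BF benchmark. A policy is *$\epsilon$-optimal* if its value is at least $V_Q^*-\epsilon$.

## 4 A Learning Algorithm for Phase Symmetric S-MABs

Our algorithm, *Sparse Experiment Learning* (SEL), explores with fixed sequences that contain few distinct actions. Put $D=2d$, and let $s$ be the least positive integer such that
$$\binom{s}{\lfloor s/2\rfloor}>(s+1)D.$$
The left side is at least $2^s/(s+1)$, so $s\le\log_2d+2\log_2\log_2d+O(1)$.

Fix an order on $\mathcal A$. Let $\mathcal D$ be the set of action sequences of length at most $l$ in which every phase is sorted and contains at most $s$ distinct actions. Each phase is described by $\min\{b,s\}$ actions and their multiplicities. Hence
$$|\mathcal D|\le\big(A(b+1)\big)^{w\min\{b,s\}}.\tag{2}$$

To compare a model with data, SEL uses a finite set of tests. Consider the functions
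$$(\boldsymbol f,y)\mapsto\alpha^\top X_1(f_1)\cdots X_t(f_t)\,\beta(y)\tag{3}$$
on $\mathcal F^t\times\{0,1\}$, where $\alpha,\beta(y)\in\mathbb R^D$ and the $X_i(f)$ are real $D\times D$ matrices. Let $\mathcal G_t$ be the set of sign functions of those functions (3) that vanish nowhere.

> **Figure 1: Pseudocode for SEL, with input $N$.**
>
> 1. Play each $\boldsymbol a\in\mathcal D$, followed by *stop*, in $N$ rounds. Let $\hat P_{\boldsymbol a}$ be the empirical distribution of $(\boldsymbol f,y)$.
> 2. Choose $\hat Q\in\mathcal Q(w,b,d)$ minimizing
> $$\mathrm{err}(\hat Q)=\max_{\boldsymbol a\in\mathcal D}\ \max_{g\in\mathcal G_{|\boldsymbol a|}}\Big|\sum_{\boldsymbol f,y}g(\boldsymbol f,y)\big(\hat Q(\boldsymbol a,\boldsymbol f,y)-\hat P_{\boldsymbol a}(\boldsymbol f,y)\big)\Big|.$$
> 3. In all remaining rounds, play a deterministic optimal policy $\hat\pi$ of $\hat Q$.

The minimum exists because $\mathcal Q(w,b,d)$ is closed and bounded.

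### 4.1 Sparse Sequences Determine Every Policy

For a real function $\Delta(h,y)$ and an action sequence $\boldsymbol a$, put
$$\|\Delta\|_{\boldsymbol a}=\sum_{\boldsymbol f,y}|\Delta(\boldsymbol a,\boldsymbol f,y)|.$$
Let $u=O(\log d)$ be the least positive multiple of $4$ with $e^{u/8}>(2u+1)D$, and define
$$\Lambda=(l+1)\,D^{\,w(2+38\ln b+4u)}=(db)^{O(w\log d)}.$$

**Theorem 1.** *Let $\Delta$ be a phase symmetric real function of rank at most $D$. For every policy $\pi$,*
$$\sum_{h,y}\pi(h)\,|\Delta(h,y)|\le\Lambda\max_{\boldsymbol a\in\mathcal D}\|\Delta\|_{\boldsymbol a}.$$

The constant $\Lambda$ depends on neither $A$ nor $F$. The proof first replaces $\pi$ by a fixed sequence, and then removes distinct actions from that sequence. It uses two lemmas.

A *plan* of length $t$ is a map $\sigma=(\sigma_1,\dots,\sigma_t):\mathcal F^t\to\mathcal A^t$. We put $\|\Delta\|_\sigma=\sum_{\boldsymbol f,y}|\Delta(\sigma(\boldsymbol f),\boldsymbol f,y)|$. Sequences are constant plans.

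A *front* is a set $U\subseteq[t]$ consisting of some slots of one phase and all slots of the earlier phases. We write $U^c=[t]\setminus U$. By phase symmetry, moving the pairs in $U$ to the beginning of a history, in their original order, does not change $\Delta$.

**Lemma 1.** *Let $U$ be a front, and let $\sigma$ be a plan in which $\sigma_i$ depends only on $\boldsymbol f_U$ for each $i\in U$. There are $z^*\in\mathcal F^U$ and $\pm1$-valued functions $\xi,\psi$ with the following property. If $\sigma'$ is obtained by substituting $z^*$ for $\boldsymbol f_U$ in every $\sigma_i$ with $i\notin U$, then*
$$\sum_{\boldsymbol f,y}\xi(\boldsymbol f_U)\,\psi(\boldsymbol f_{U^c},y)\,\Delta(\sigma'(\boldsymbol f),\boldsymbol f,y)\ge\|\Delta\|_\sigma/D.$$
*In particular, $\|\Delta\|_{\sigma'}\ge\|\Delta\|_\sigma/D$.*

*Proof.* For $z\in\mathcal F^U$ and $z'\in\mathcal F^{U^c}$, let $h_z$ and $h'_{z,z'}$ be the parts in $U$ and $U^c$ of the history that $\sigma$ produces from the feedbacks $(z,z')$. Let $\psi_z(z',y)$ be the sign of $\Delta(h_zh'_{z,z'},y)$, with the sign of zero taken to be $1$. Define
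$$v_z(h)=\sum_{z',y}\psi_z(z',y)\,\Delta(hh'_{z,z'},y),\qquad h\in\mathcal H_{|U|}.$$
Then $\|\Delta\|_\sigma=\sum_zv_z(h_z)$.

The vectors $v_z$ lie in the column space of one matrix from Definition 1, so their span has dimension $r\le D$. The case $r=0$ is trivial. Otherwise choose among them a basis $v_{z_1},\dots,v_{z_r}$ of maximum volume. By Cramer's rule, every $v_z$ is a combination of this basis with coefficients in $[-1,1]$. Therefore
$$\|\Delta\|_\sigma\le\sum_{i=1}^r\sum_z|v_{z_i}(h_z)|.$$
Let $z^*$ be the $z_i$ with the largest inner sum. Take $\psi=\psi_{z^*}$, and let $\xi(z)$ be the sign of $v_{z^*}(h_z)$. □

**Lemma 2.** *Let phase $j$ of a sequence $\boldsymbol a$ contain $K$ distinct actions. Let $k,q,m$ be positive integers with $(k+1)q\le K$. Suppose that $\mathcal T$ is a family of more than $(k+1)D$ subsets of $[k]$ with $|T'\setminus T|\ge m$ for all distinct $T,T'\in\mathcal T$.*

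*Then there is a sequence $\boldsymbol a'$ of the same length, equal to $\boldsymbol a$ outside phase $j$, that has at most $K-mq$ distinct actions in phase $j$ and satisfies $\|\Delta\|_{\boldsymbol a'}\ge\|\Delta\|_{\boldsymbol a}/D^2$.*

*Proof.* Choose $k+1$ disjoint groups of $q$ actions among the $K$ actions. Let $I_i$ be the set of all slots of phase $j$ that hold an action of group $i$. Number the groups so that $\mu=|I_{k+1}|$ is the largest of the sizes $|I_i|$.

For $T\in\mathcal T$, let $n_T=\sum_{i\in T}|I_i|\le k\mu$. The integer $\lfloor n_T/\mu\rfloor$ takes at most $k+1$ values. Hence it has a common value $\nu$ on a subfamily $\mathcal T_0$ of size $D+1$. For $T\in\mathcal T_0$, let $U_T$ consist of

- all slots of the phases before $j$;
- the sets $I_i$ for $i\in T$;
- any $(\nu+1)\mu-n_T$ slots of $I_{k+1}$.

The last number lies in $[1,\mu]$, so the choice is possible. The sets $U_T$ are fronts of the same size.

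Let $\boldsymbol a^{T,T'}$ be the sequence $\boldsymbol a_{U_T}$ followed by $\boldsymbol a_{U_{T'}^c}$. Since $|U_T|=|U_{T'}|$, it has the length of $\boldsymbol a$ and agrees with $\boldsymbol a$ outside phase $j$. Its phase $j$ contains no new action, and contains no action of any group $i\in T'\setminus T$. For $T\ne T'$, that phase therefore has at most $K-mq$ distinct actions.

Apply Lemma 1 to the constant plan $\boldsymbol a$ and the front $U_T$, obtaining $\xi_T$ and $\psi_T$. Define a matrix indexed by $\mathcal T_0\times\mathcal T_0$ by
$$H(T,T')=\sum_{z,z',y}\xi_T(z)\,\psi_{T'}(z',y)\,\Delta(\boldsymbol a^{T,T'},zz',y).$$
By Lemma 1 and phase symmetry, $H(T,T)\ge\|\Delta\|_{\boldsymbol a}/D$. Also, $|H(T,T')|\le\|\Delta\|_{\boldsymbol a^{T,T'}}$.

The matrix $H$ is obtained from a single matrix of Definition 1 by taking linear combinations of its rows, indexed by $T$, and of its columns, indexed by $T'$. It thus has rank at most $D$, and $Hx=0$ for some $x\ne0$. Choose $T$ with $|x_T|$ largest. Row $T$ of the equation $Hx=0$ gives
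$$H(T,T)\le\sum_{T'\ne T}|H(T,T')|.$$
One of these $D$ terms is at least $\|\Delta\|_{\boldsymbol a}/D^2$. The corresponding $\boldsymbol a^{T,T'}$ is the required sequence. □

*Proof of Theorem 1.* Every policy is a mixture of deterministic policies, so we may assume that $\pi$ is deterministic. Let $\sigma^t$ be the plan given by its first $t$ actions, padded with a fixed action if $\pi$ stops earlier. The left side of the theorem is at most $\sum_{t=0}^l\|\Delta\|_{\sigma^t}$. Fix $t$. In $\sigma^t$, the action in each slot depends only on the feedback in earlier slots.

*Step 1: removing adaptivity.* The substitution in Lemma 1 never creates a dependence. Apply the lemma at each phase boundary, with $U$ the set of slots before the boundary. After at most $w-1$ applications, every slot depends only on earlier slots of its own phase.

Now fix a phase, and label its slots $0,1,\dots$ in binary with $\lceil\log_2b\rceil$ bits. We process the bits starting from the most significant. We maintain the property that each slot depends only on earlier slots of the phase whose labels agree with its own in all processed bits.

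To process a bit, let $U$ consist of the earlier phases and the slots of this phase in which that bit is $0$. If a slot has this bit equal to $0$, so does every earlier slot with the same higher bits. Hence slots in $U$ depend only on slots in $U$, and Lemma 1 applies. Afterwards no slot outside $U$ depends on $U$, so the property extends to this bit.

When all bits of all phases have been processed, the plan is constant. We have applied Lemma 1 at most $w-1+w\lceil\log_2b\rceil\le w(2+2\ln b)$ times, losing a factor $D$ each time.

*Step 2: reducing to $2u$ actions per phase.* By Hoeffding's inequality, a Hamming ball of radius $u/4$ contains at most a fraction $e^{-u/8}$ of $\{0,1\}^u$. A maximal set of words at pairwise distance greater than $u/4$ therefore has at least $e^{u/8}>(2u+1)D$ members. Map a word $x$ to the set $\{2i-x_i:i\in[u]\}$. The resulting family satisfies the hypothesis of Lemma 2 with $k=2u$ and $m=u/4$.

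While a phase has $K\ge2u+1$ distinct actions, apply Lemma 2 with $q=\lfloor K/(2u+1)\rfloor$. The number of actions removed is at least
$$\frac u4\cdot\frac{K}{2(2u+1)}\ge\frac K{18}.$$
Initially $K\le b$, so there are at most $18\ln b$ applications per phase.

*Step 3: reducing to $s$ actions per phase.* While a phase has more than $s$ distinct actions, apply Lemma 2 with $k=s$, $q=m=1$, and $\mathcal T$ the family of all subsets of $[s]$ of size $\lfloor s/2\rfloor$. There are at most $2u$ applications per phase.

Each application in Steps 2 and 3 loses a factor $D^2$. Sorting the phases leaves the norm unchanged and produces $\boldsymbol a\in\mathcal D$ with
$$\|\Delta\|_{\sigma^t}\le D^{\,w(2+38\ln b+4u)}\|\Delta\|_{\boldsymbol a}.$$
Summing over $t$ proves the theorem. □

### 4.2 Regret Bound for SEL

A single sequence can have $2F^l$ outcomes. The next lemma allows us to estimate their distribution from polynomially many rounds. We use Warren's theorem [18]: if $m\ge P$, then $m$ real polynomials of degree at most $k\ge1$ in $P$ variables take at most $(4ekm/P)^P$ sign patterns in $\{-1,1\}^m$. If $m<P$, there are at most $2^P$ patterns.

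**Lemma 3.** *For $t\le l$, we have $\ln|\mathcal G_t|=O(l^2Fd^2\ln(2F))$. If $\Delta$ has rank at most $D$ and $|\boldsymbol a|=t$, then*
$$\|\Delta\|_{\boldsymbol a}=\max_{g\in\mathcal G_t}\sum_{\boldsymbol f,y}g(\boldsymbol f,y)\,\Delta(\boldsymbol a,\boldsymbol f,y).$$

*Proof.* The values of (3) are $2F^t$ polynomials of degree $t+2$ in $tFD^2+3D$ variables. Warren's theorem gives the first claim.

For each $i$, view $\Delta(\boldsymbol a,\cdot,\cdot)$ as a matrix with rows indexed by $f_1,\dots,f_i$. Its row space has dimension at most $D$. Fixing the value of $f_{i+1}$ maps this row space linearly into the next one. Writing these maps in bases, and padding with zeros, expresses $\Delta(\boldsymbol a,\cdot,\cdot)$ in the form (3).

None of the polynomials in (3) is identically zero. A small generic change of the parameters therefore removes all zero values and preserves all nonzero signs. The resulting sign function belongs to $\mathcal G_t$ and attains $\|\Delta\|_{\boldsymbol a}$. □

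Let $\gamma=\ln\big(2\sum_{\boldsymbol a\in\mathcal D}|\mathcal G_{|\boldsymbol a|}|\big)\ge1$ and $C=|\mathcal D|\Lambda^2\gamma$. By (2) and Lemma 3,
$$C\le A^{w\min\{b,s\}}\,F\ln(2AF)\,(db)^{O(w\log d)}.\tag{4}$$

**Theorem 2.** *The following hold for every $Q\in\mathcal Q(w,b,d)$.*

*(i) Let $\epsilon,\delta\in(0,1)$ and $N=\lceil32\Lambda^2(\gamma+\ln(1/\delta))/\epsilon^2\rceil$. Then SEL explores for $O(C\epsilon^{-2}\ln(2/\delta))$ rounds, and $\hat\pi$ is $\epsilon$-optimal with probability at least $1-\delta$.*

*(ii) Given $n$, let $N=\lceil(n\Lambda/|\mathcal D|)^{2/3}\gamma^{1/3}\rceil$. Then $\mathrm E[R(n)]\le10\,C^{1/3}n^{2/3}$.*

*Proof.* The difference $\Delta=\hat Q-Q$ is phase symmetric and has rank at most $D$. By Lemma 3 and the choice of $\hat Q$, every $\boldsymbol a\in\mathcal D$ satisfies
$$\|\Delta\|_{\boldsymbol a}\le\mathrm{err}(\hat Q)+\mathrm{err}(Q)\le2\,\mathrm{err}(Q).$$
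By Theorem 1 and (1), the value of any policy differs by at most $2\Lambda\,\mathrm{err}(Q)$ between the two models. Hence
$$V_Q^*-V_Q(\hat\pi)\le4\Lambda\,\mathrm{err}(Q).$$

Each term in $\mathrm{err}(Q)$ is the deviation of an average of $N$ independent signs from its mean. Hoeffding's inequality and the sub-Gaussian maximal inequality give
$$\mathrm P(\mathrm{err}(Q)>x)\le e^{\gamma-Nx^2/2},\qquad\mathrm E[\mathrm{err}(Q)]\le\sqrt{2\gamma/N}.$$
Taking $x=\epsilon/(4\Lambda)$ proves (i).

Each round loses at most $2$, so
$$\mathrm E[R(n)]\le2|\mathcal D|N+4n\Lambda\sqrt{2\gamma/N}.$$
Let $N_0=(n\Lambda/|\mathcal D|)^{2/3}\gamma^{1/3}$. If $N_0\ge1$, then $N_0\le N\le2N_0$, and the right side is at most $(4+4\sqrt2)C^{1/3}n^{2/3}$. If $N_0<1$, then $n<|\mathcal D|\le C$, and $R(n)\le2n\le2C^{1/3}n^{2/3}$. □

The proof uses only that the net reward is a known function of $(h,y)$ with values in $[-1,1]$. The same exploration data therefore serve all such objectives at once.

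### 4.3 Lower Bounds

We now show that the exponents of both $A$ and $n$ in Theorem 2 are essentially forced.

**Theorem 3.** *Let $1\le k\le L\le b$ be integers with $2^k+L+4\le d$. Let $B=\lfloor A/L\rfloor\ge2$ and $M=B^{wk}$. There is a family of S-MABs in $\mathcal Q(w,b,d)$, with at most $d$ hidden states, zero costs and constant feedback, for which the following hold.*

*(i) Let $0<\epsilon\le1/16$. If a learner uses $n$ rounds and, on every member, outputs an $\epsilon$-optimal deterministic policy with probability at least $3/4$, then $n\ge M/(192\epsilon^2)$.*

*(ii) If $L\ge4k$ and $M\le n\le B^{wL}$, then every learner has $\mathrm E[R(n)]\ge M^{1/3}n^{2/3}/128$ on some member.*

*Proof.* Choose disjoint classes $\mathcal A_1,\dots,\mathcal A_L$ of $B$ actions each. For each phase $j$ and class $i$, draw $\theta_{j,i}\in\mathcal A_i$ uniformly and independently.

Let $J(\boldsymbol a)$ be the number of pairs $(j,i)$ such that phase $j$ of $\boldsymbol a$ contains an action of $\mathcal A_i$. Let $W_\theta(\boldsymbol a)=1$ if every phase $j\in[w]$ uses only actions from $\{\theta_{j,1},\dots,\theta_{j,L}\}$ and contains all of $\theta_{j,1},\dots,\theta_{j,k}$. Otherwise let $W_\theta(\boldsymbol a)=0$. For $0<\eta\le1/8$, define the mean rewards
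$$r_0(\boldsymbol a)=\frac14+\frac{J(\boldsymbol a)}{4wL},\qquad r_\theta(\boldsymbol a)=r_0(\boldsymbol a)+\eta W_\theta(\boldsymbol a).$$
The family consists of the models $r_\theta$. They are phase symmetric, and their optimal value is $1/2+\eta$.

To realize $r_\theta$ with hidden states, run one of two processes, each with probability $1/2$.

- The first records which of $\theta_{j,1},\dots,\theta_{j,k}$ have occurred in the current phase, or that the condition defining $W_\theta$ has failed. It has $2^k+1$ states and mean reward $1/2+2\eta W_\theta$.
- The second tests a uniformly random pair $(j,i)$. It has mean reward $1/2$ if the pair is counted by $J$, and $0$ otherwise. The pair is selected at the start of phase $j$, with the appropriate conditional probability. The $L+3$ states are "not yet selected", "waiting for class $i$", "hit" and "missed".

There are at most $d$ states in total.

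If $W_\theta(\boldsymbol a)=1$, then $J(\boldsymbol a)\ge wk$, and $\boldsymbol a$ determines $\theta_{j,i}$ for every pair counted by $J(\boldsymbol a)$. Thus, for every fixed $\boldsymbol a$,
$$\mathrm E_\theta[W_\theta(\boldsymbol a)]\le B^{-\max\{wk,\,J(\boldsymbol a)\}},\tag{5}$$
where $\mathrm E_\theta$ denotes the average over $\theta$.

Since the feedback is constant, we may assume that the learner chooses its whole sequence $\boldsymbol a_\rho$ at the start of round $\rho$. Let $\mathrm P_0$ and $\mathrm P_\theta$ be the laws of its transcript under $r_0$ and $r_\theta$. All means lie in $[1/4,5/8]$, and the Bernoulli divergence satisfies $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$. The chain rule gives
$$\mathrm{KL}(\mathrm P_0\|\mathrm P_\theta)\le6\eta^2\,\mathrm E_{\mathrm P_0}\sum_\rho W_\theta(\boldsymbol a_\rho),\tag{6}$$
where the sum runs over the rounds whose rewards appear in the transcript.

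(i) Take $\eta=2\epsilon$. An $\epsilon$-optimal output must have $W_\theta=1$. By (5), this event has average probability at most $1/M\le1/2$ under $\mathrm P_0$. Combining (5) and (6) with the inequalities of Pinsker and Jensen yields
$$\frac34\le\frac12+\sqrt{12\epsilon^2n/M},$$
which proves (i).

(ii) Take $\eta=(M/n)^{1/3}/8$ and $m=\lceil\eta n\rceil$. Call a round *narrow* if $J(\boldsymbol a_\rho)\le wL/2$, and *wide* otherwise. Under $r_\theta$, a narrow round loses at least $1/8\ge\eta$. A wide round with $W_\theta=0$ loses at least $\eta$.

Truncate the transcript just before the reward of the $m$th narrow round, if there is one. The truncated transcript contains the rewards of at most $\eta n$ narrow rounds. By (5) and (6), its average divergence is at most
$$6\eta^2\Big(\frac{\eta n}M+nB^{-wL/2}\Big)\le6\Big(\frac1{512}+\frac1{64}\Big)<\frac18.$$
Here we used $M^{2/3}\le B^{wL/6}$ and $n^{1/3}\le B^{wL/3}$. The average total variation distance is therefore at most $1/4$.

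Let $E_\theta$ be the event that at least $m$ rounds are narrow, or that fewer than $n/2$ rounds are wide with $W_\theta=1$. The truncated transcript determines whether $E_\theta$ occurs.

A wide round has $J\ge3$, so the bound in (5) is at most $1/8$ for such a round. By Markov's inequality, $\mathrm E_\theta[\mathrm P_0(E_\theta)]\ge3/4$. Hence $\mathrm E_\theta[\mathrm P_\theta(E_\theta)]\ge1/2$. On $E_\theta$, the regret is at least $\min\{m/8,\eta n/2\}\ge\eta n/8$. Some $\theta$ therefore has expected regret at least $\eta n/16$. □

**Corollary 1.** *Fix $w$, $b$, $F$, $d\ge16$ and $0<\epsilon\le1/16$, and let the costs be zero. Let $n^*(A)$ be the least number of rounds in which a learner can find an $\epsilon$-optimal deterministic policy with probability at least $3/4$ on every member of $\mathcal Q(w,b,d)$. Then*
$$w\min\{b,\lfloor\log_2d\rfloor-1\}\le\liminf_{A\to\infty}\frac{\ln n^*(A)}{\ln A}\le\limsup_{A\to\infty}\frac{\ln n^*(A)}{\ln A}\le w\min\{b,s\},$$
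*where $s\le\log_2d+2\log_2\log_2d+O(1)$.*

*Proof.* The upper bound follows from Theorem 2(i) and (4). For the lower bound, apply Theorem 3(i) with $k=L=\min\{b,\lfloor\log_2d\rfloor-1\}$. The condition $2^k+L+4\le d$ holds because $d\ge16$. □

For $w=1$, $A=b=d$, and fixed $F$ and $\epsilon$, the same two theorems give a sample complexity of $d^{\Theta(\log d)}$. Quasi-polynomial cost is thus unavoidable even when order is irrelevant.

Suppose next that $d\ge64$ and $b\ge4\log_2d$. Take $k=\lfloor\log_2d\rfloor-1$ and $L=\min\{b,\lfloor d/2\rfloor-4\}$, and let $A\ge2L$. Theorem 3(ii) shows that regret of order $n^{2/3}$ persists from $n=\lfloor A/L\rfloor^{wk}$ to the exponentially large horizon $n=\lfloor A/L\rfloor^{wL}$.

## 5 Order Effects Through an Observed State

In [16] the next action depends on the last feedback, and in [17] it depends on a known summary of the history. We now let such a summary modify the effect of every action, within a single phase of length $l$.

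Let $\mathcal X$ be a set of $S$ observed states. The state evolves as $x_t=\phi(x_{t-1},a_t,f_t)$, where $x_0$ and $\phi$ are known.

**Definition 2.** *An S-MAB has* order-free dimension at most $d$ given $\phi$ *if there are pairwise commuting $d\times d$ matrices $M_{x,a,f}$ and vectors $\alpha,\beta_{t,x,y}$ such that, for all $t\le l$ and $h\in\mathcal H_t$,*
$$Q(h,y)=\alpha^\top M_{x_0,a_1,f_1}\cdots M_{x_{t-1},a_t,f_t}\,\beta_{t,x_t,y}.$$

This is a controlled form of Markov exchangeability [5]. Taking $x_t=f_t$ lets each action's feedback and hidden effect depend on the last feedback. Diagonal matrices give the trajectory distributions of mixtures of $d$ stationary MDPs with a common initial state.

**Theorem 4.** *Let $\lambda=\ln d+S\ln(2lS)$. For the class in Definition 2, there is $C'\le F\ln(2F)\,A^{O(\lambda)}e^{O(\lambda^2)}$ with the following properties. An $\epsilon$-optimal policy can be learned with probability at least $1-\delta$ from $O(C'\epsilon^{-2}\ln(2/\delta))$ rounds. Given $n$, expected regret $O(C'^{1/3}n^{2/3})$ is achievable.*

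*Proof.* Let $\Delta$ be the difference of two members of the class. We extend it to a symmetric function, apply Theorem 1, and implement the resulting sequences by policies.

*Extension.* Regard $(x,a,f)$ as a directed edge from $x$ to $\phi(x,a,f)$. Call a list of edges *feasible* if it can be reordered into a walk from $x_0$. By Euler's theorem, this holds exactly when both of the following hold:

- all its edges lie in the undirected component of $x_0$;
- its vector of out-degrees minus in-degrees is $\mathbf 1_{x_0}-\mathbf 1_{x^*}$ for some $x^*$, which is then the end of the walk.

For a feasible list $E$, put $\Delta'(E,y)=\Delta(h,y)$, where $h$ is the history of any such walk. This is well defined because the matrices commute. For other lists, put $\Delta'(E,y)=0$. Then $\Delta'$ is phase symmetric, with one phase and action set $\mathcal X\times\mathcal A$.

The *type* of a list records its degree imbalances, the states it touches, and their partition into components. There are at most $((2l+1)(S+1))^S$ types. Whether $EE'$ is feasible, and where its walk ends, depend on $E$ only through its type. Thus, in each matrix of Definition 1, the rows of a given type span a space of dimension at most $2d$. It follows that $\Delta'$ has rank at most $2d'$, where
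$$d'=d\,((2l+1)(S+1))^S=e^{O(\lambda)}.$$

Let $\mathcal D'$ and $\Lambda'$ be the design and constant of Theorem 1 for this action set and for $d'$. A policy $\pi$ becomes a policy over $\mathcal X\times\mathcal A$ when each action is tagged with the current state. Hence
$$\sum_{h,y}\pi(h)|\Delta(h,y)|\le\Lambda'\max_{\boldsymbol e\in\mathcal D'}\|\Delta'\|_{\boldsymbol e}.\tag{7}$$

*Implementation.* Given $\boldsymbol e=((x^i,a^i))_{i\le t}$, define a policy $\pi_{\boldsymbol e}$ as follows. For each state $x$, put the indices $i$ with $x^i=x$ in an independent, uniformly random order. In state $x$, take the action of the next unused index of $x$. Stop if there is none.

Fix $\boldsymbol f$ for which the edges $(x^i,a^i,f_i)$ are feasible, and suppose that index $i$ is answered by $f_i$. We claim that all indices are used with probability at least $l^{-S}$. The proof is the last-exit argument of [14].

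Fix a walk from $x_0$ to $x^*$ that uses every edge. With probability at least $l^{-S}$, the last index in the order of each touched state $x\ne x^*$ is the one by which this walk last leaves $x$. Following these last edges from any touched state leads to $x^*$.

By the degree condition, the policy can stop only at $x^*$, and then all edges leaving $x^*$ have been used. The unused edges have equal in-degree and out-degree at every state. If a state has an unused outgoing edge, its last edge is unused, so the head of that edge also has an unused outgoing edge. Repeating this argument reaches $x^*$, a contradiction. This proves the claim.

For fixed orders, distinct vectors $\boldsymbol f$ for which all indices are used produce distinct histories. Averaging over the orders gives
$$\|\Delta'\|_{\boldsymbol e}\le l^S\sum_{h,y}\pi_{\boldsymbol e}(h)|\Delta(h,y)|.\tag{8}$$

*Estimation.* The values $\Delta(h,y)$ are at most $2(l+1)(AF)^l$ nonzero polynomials of degree at most $l+2$ in $O(SAFd^2+lSd)$ parameters. Take as tests all their nowhere-zero sign patterns, with the parameters unconstrained. Warren's theorem bounds the logarithm of the number of tests by $F\ln(2F)\,\mathrm{poly}(A,S,d,l)$. By the perturbation in Lemma 3, one test agrees with the sign of $\Delta$ wherever $\Delta\ne0$.

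Run SEL over this class with the policies $\pi_{\boldsymbol e}$, $\boldsymbol e\in\mathcal D'$, and these tests, minimizing the error to within $N^{-1/2}$. By (7) and (8), the proof of Theorem 2 applies, up to absolute constants, with $l^S\Lambda'$ in place of $\Lambda$. Finally, $|\mathcal D'|\le(SA(l+1))^{O(\lambda)}$ and $l^S\Lambda'=e^{O(\lambda^2)}$, which gives the bound on $C'$. □

The bound is quasi-polynomial whenever $S$ is polylogarithmic in the other parameters. An exponential dependence on $S$ is necessary in general. Take $x_t=\min\{t,S-1\}$ and attach a secret action to each observed state. Let one hidden bit record whether every action so far was the secret one, and pay a bonus for stopping after $\min\{S,l\}$ correct actions. This model satisfies Definition 2 with $d=2$. For $A\ge2$, the proof of Theorem 3(i) applies with $M=A^{\min\{S,l\}}$.

## 6 Conclusion

For phase symmetric S-MABs of rank $d$, each phase contributes about $\min\{b,\log_2d\}$ to the exponent of $A$ in the cost of learning the optimal adaptive policy. Fixed exploration sequences with few distinct actions attain this exponent, and no observability condition is needed.

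Two questions remain open. We do not know the optimal form of the factor $(db)^{O(w\log d)}$ in (4). Also, SEL fits a low-rank model and plans in it, and we give no efficient implementation of either step.
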